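\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{method}[1]{\par\medskip\noindent\textsc{#1.}\ \itshape}{\par\medskip}
\newcommand\cC{\mathcal C}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\Phr{Phragm\'en}

\title[\Phr's ordered method with pooled votes]
{\Phr's ordered method with pooled votes: monotonicity and Droop
proportionality for majorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\Phr's ordered method is monotone and house monotone, and it gives $\ell$
seats to a solid coalition with more than $\ell$ Droop quotas if the coalition
supports exactly $\ell$ candidates. With more candidates, even $99\%$ of the
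votes may give no seat. We construct a deterministic method that keeps the
three properties and also gives every solid majority its Droop share, however
many candidates it supports. Variants cover minorities under various
restrictions; one of them is monotone in all elections and fully Droop
proportional in those that are single-peaked on a fixed axis. Whether a
deterministic monotone method can be Droop proportional without any
restriction is left open.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

This paper strengthens the proportionality theorem for \Phr's ordered method,
\cite[Theorem 16.1(ii)]{Janson}, by modifying the method in a way that
preserves its monotonicity properties.

Let $V$ ordered ballots be cast for $s$ seats. The \emph{Droop Proportionality
Criterion} \cite{Dummett,Woodall94} asks for the following, for all integers
$m\ge\ell\ge1$.
\begin{itemize}
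\item[(DPC)] If more than $\ell V/(s+1)$ ballots begin with the same $m$
candidates, in any order, then at least $\ell$ of these candidates are
elected.
\end{itemize}
Such ballots are said to form a \emph{solid coalition}. Janson proved (DPC)
for \Phr's ordered method in the case $m=\ell$. He also showed that the method
is \emph{monotone} (more support never costs a candidate the seat) and
\emph{house monotone} (neither does an increase of $s$); see
\cite[Theorem 14.3 and Section 5]{Janson}. For large $m$, however, the method
guarantees nothing, see Example~\ref{Ezero}. Our main result is the following.

\begin{theorem}\label{Tmain}
There is a deterministic election method for ordered ballots, complete or not,
that is monotone and house monotone, reduces to D'Hondt's method for party
lists, and satisfies \textup{(DPC)} in each of the following cases:
\begin{enumerate}
\item[(i)] $m=\ell$;
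\item[(ii)] $m\ge\ell$ is arbitrary, and the coalition has more than half of
the votes.
\end{enumerate}
In particular, \textup{(DPC)} holds for every $m\ge\ell$ when
$\ell\ge(s+1)/2$.
\end{theorem}

The method is anonymous, uses no party labels, and needs a polynomial number
of arithmetic operations. It always returns a single outcome; ties are decided
by an order fixed in advance.

\subsection{Background}

Woodall \cite{Woodall94} studied both (DPC) and monotonicity. Whether a
deterministic method can have both is an open problem, see
\cite[Section 4]{ALPPR}, and I do not solve it in full. The closest earlier
results known to me are these.

For one seat, Woodall's Descending Solid Coalitions \cite{Woodall97} is one of
several methods with both properties. For general $s$, STV satisfies (DPC) but
is neither monotone nor house monotone. The Expanding Approvals Rule of Aziz
and Lee \cite{AL20} satisfies (DPC) and some restricted forms of monotonicity,
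but it is not house monotone. Aziz, Lederer, Peters, Peters and Ritossa
\cite{ALPPR} combined (DPC) with house monotonicity; see also Hyman
\cite{Hyman}, and Micha and Kizilkaya \cite{MK} for an extension to almost
solid coalitions. One of the methods in \cite{ALPPR} runs \Phr's method
backwards, and it is shown there that this destroys monotonicity. Peters
\cite{Peters} reconciled monotonicity with proportionality for solid
coalitions by allowing lotteries or several outcomes. I know of no earlier
deterministic method that has the three properties proved by Janson together
with a guarantee independent of $m$.

Our construction uses some existing ideas. To meet the claims of solid
coalitions one at a time, beginning with the smallest sets of candidates, is
the idea of Dummett's Quota Borda System \cite{Dummett} and of the minimal
demand rules in \cite{AL22}. D'Hondt quotients of solid coalitions are used in
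the Solid Coalition Refinement rule of \cite{ALPPR}. Nested lists were used in
the Swedish system of factions, parties and alliances
\cite[Section 18.3]{Janson}. What we add is a way to combine such claims with
\Phr's election times, and to decide which coalitions may make them, so that
monotonicity survives.

\subsection{Contents of the paper}

Sections \ref{Snot} and \ref{SPhr} give notation and the facts about \Phr's
method that we need. The new method is defined in Section~\ref{Spool}, and
Theorem~\ref{Tmain} is proved in Sections \ref{Shouse}--\ref{Sprop}.

Section~\ref{Svar} treats minorities by four variants, all deterministic.
\begin{itemize}
\item For nested or disjoint sets of candidates registered in advance, (DPC)
is compatible with both kinds of monotonicity (Theorem~\ref{Treg}).
\item For each $k$, a house monotone method satisfies (DPC) in full for
$s\le k$, and is monotone as long as certain well supported sets do not
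overlap (Theorem~\ref{Tk}).
\item For a fixed axis, a monotone method satisfies (DPC) for every interval
of candidates; house monotonicity is not claimed (Theorem~\ref{Taxis}).
\item For each $k$, a monotone and house monotone method gives one seat to
every solid coalition with more than $V/(k+1)$ votes when $s\ge k(k+2)$, at a
bounded cost in the other guarantees (Theorem~\ref{Tsmall}).
\end{itemize}

\section{Assumptions and notation}\label{Snot}

The set $\cC$ of candidates is fixed, and $n:=|\cC|$. A ballot is a non-empty
list of distinct candidates, and $V$ is the number of ballots. Sets of
candidates are tacitly non-empty. Two sets are \emph{incomparable} if neither
contains the other, and they \emph{overlap} if they are incomparable and not
disjoint. A family of sets is \emph{laminar} if no two of its members overlap.

A ballot is \emph{solid} for $S\subseteq\cC$ if its first $|S|$ names are the
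elements of $S$. We let $w(S)$ be the number of such ballots. Clearly, no
ballot is solid for two incomparable sets.

As in \cite[Theorem 14.3]{Janson}, a \emph{change in favour of} a candidate
$A$ is one of the following.
\begin{itemize}
\item[(C1)] $A$ is moved upwards on a ballot.
\item[(C2)] $A$ is inserted anywhere on a ballot that did not contain $A$.
\item[(C3)] A new ballot with the single name $A$ is added.
\end{itemize}
The other names keep their relative order. A method is \emph{monotone} if such
a change never turns $A$ from a winner into a loser. It then follows that no
sequence of such changes does. Primes denote quantities after the change.

\begin{lemma}\label{Lsolid}
Consider a change in favour of $A$. If $A\in S$, then a ballot that was solid
for $S$ remains so, and thus $w'(S)\ge w(S)$. If $A\notin S$, then a ballot
that is solid for $S$ after the change existed and was solid for $S$ before
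it, and thus $w'(S)\le w(S)$.
\end{lemma}

\begin{proof}
In the first case, the change can only permute the first $|S|$ names. In the
second, $A$ has not been placed among the first $|S|$ names, so these are
untouched.
\end{proof}

Except in Section~\ref{SSaxis}, our methods arrange all candidates in a list
that does not depend on $s$, and elect the first $s$. Such a method is
monotone if and only if a change in favour of $A$ never moves $A$ down the
list. If $s>n$, we interpret the first $s$ places as the whole list.

\section{\Phr's ordered method}\label{SPhr}

We use continuous time, as in \cite[Section 9.1]{Janson}. Let $x_i(t)$ be the
voting power collected by candidate $i$ up to time $t$, and call $i$
\emph{full} when $x_i(t)=1$. Each ballot delivers power at rate $1$ to its
first name that is not full. If there is no such name, the power is wasted,
and we let $x_0(t)$ be the total waste. Thus
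\begin{equation}\label{total}
x_0(t)+\sum_{i\in\cC}x_i(t)=Vt.
\end{equation}
Let $\tau_i$ be the time when $i$ becomes full. This is finite if $i$ appears
on some ballot, and otherwise $\tau_i:=\infty$. \Phr's method elects the $s$
candidates with the smallest $\tau_i$.

As long as some member of $S$ is not full, the ballots that are solid for $S$
deliver all their power to $S$. Hence, for every $t$,
\begin{equation}\label{either}
\text{all members of $S$ are full at time $t$,}\quad\text{or}\quad
\sum_{i\in S}x_i(t)\ge w(S)t.
\end{equation}

\begin{example}\label{Ezero}
Let $m$ voters rank the same $m$ candidates, with $m$ different first names,
and let $s+1$ voters use a common list of $s$ other candidates. The latter
candidates are all full at time $s/(s+1)<1$, so they take every seat. The
first group has the proportion $m/(m+s+1)$ of the votes, which tends to $1$ as
$m\to\infty$.
\end{example}

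The next lemma is essentially the claim in the proof of
\cite[Theorem 14.3]{Janson}. We include the argument since we allow a slightly
more general change.

\begin{lemma}\label{Lcomp}
Make a change in favour of $A$, or add an arbitrary ballot with first name
$A$. Then
\begin{equation}\label{comp}
x_i'(t)\le x_i(t)\qquad\text{for $i\ne A$ and $0\le t\le\tau_A'$}.
\end{equation}
Moreover, $\tau_A'\le\tau_A$, and if $i\neq A$ and $\tau_i'\le\tau_A'$, then
$\tau_i\le\tau_i'$.
\end{lemma}

\begin{proof}
Note that $\tau'_A<\infty$. Cut $[0,\tau_A']$ at all the times $\tau_j$ and
$\tau_j'$. We prove \eqref{comp}, also for $i=0$, for one piece at a time.
Suppose that it holds at the left endpoint of a piece. Inside the piece, a
candidate that is full in the new election is then different from $A$ and is
full in the old election too.

Consider a ballot that delivers to a candidate $i\ne A$ in the new election.
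The names before $i$ are full, so $A$ is not among them. Hence the ballot
existed before the change, with the same names before $i$. In the old election
it therefore delivers to $i$, unless $i$ is already full there. Thus either
$x_i=1$ on the piece, or $x_i$ grows at least as fast as $x_i'$. Similarly, a
ballot that is wasted in the new election does not contain $A$, and is wasted
in the old one. This proves \eqref{comp} on the piece.

Since $V'\ge V$, \eqref{total} now gives $x_A'(t)\ge x_A(t)$ for
$t\le\tau_A'$, which excludes $\tau_A<\tau_A'$. The last claim is \eqref{comp}
at $t=\tau_i'$.
\end{proof}

\section{The pooled method}\label{Spool}

\subsection{Formulation}

If the ballots that are solid for $S$ all had the same order, then their
$j$-th name would be full by time $j/w(S)$, for $j\le|S|$. We grant these
times to certain sets $S$ even when the ballots disagree.

Some care with ties is needed. Fix an order of the candidates, and order the
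subsets of $\cC$ first by size and then lexicographically. A \emph{key} is a
pair $(t,S)$ with $t\in(0,\infty]$ and $S\subseteq\cC$. We call $t$ the
\emph{time} of the key. Keys are compared by their times, and by their sets
when the times are equal.

Let $\cG$ be a family of sets, each with at least two candidates. We call them
\emph{pools}. The family may depend on the ballots.

\begin{method}{The pooled method}
Give each candidate $i$ the key $(\tau_i,\{i\})$. Then treat the pools one by
one, in the order of sets just fixed. To treat $S$, let
$\kappa_1<\dots<\kappa_{|S|}$ be the current keys of its members, and replace
each $\kappa_j$ by
\begin{equation}\label{treat}
\min\bigl\{\kappa_j,\ (j/w(S),S)\bigr\}.
\end{equation}
Finally, list the candidates by increasing keys, and elect the first $s$.
\end{method}

We let $j/0:=\infty$. Then a pool with $w(S)=0$ has no effect, since
$(\infty,S)$ exceeds every initial key and keys never increase. The keys of
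the candidates remain distinct. Furthermore, treating $S$ does not alter the
order among the members of $S$, because the minimum of two strictly increasing
sequences is strictly increasing.

\subsection{The choice of pools}

Say that a ballot \emph{opposes} $S$ if it is not solid for $S$ and contains a
name outside $S$. Let $u(S)$ be the number of such ballots. For an integer
$k\ge1$, call $S$ \emph{$k$-strong} if
\begin{equation}\label{strong}
k\,w(S)>u(S).
\end{equation}
We denote by $\Phi_k$ the pooled method whose pools are the $k$-strong sets
with at least two members. The method in Theorem~\ref{Tmain} is $\Phi_1$. A
$k$-strong set is an initial segment of some ballot, so there are at most $nV$
sets to examine.

\begin{lemma}\label{Lstrong}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If $w(S)>V/(k+1)$, then $S$ is $k$-strong.
\item[(ii)] A family of pairwise incomparable $k$-strong sets has at most $k$
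members. In particular, the $1$-strong sets form a chain.
\item[(iii)] Under a change in favour of $A$, a $k$-strong set containing $A$
remains $k$-strong, and no set without $A$ becomes $k$-strong.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) follows from $u(S)\le V-w(S)$.

(ii). Let $S_1,\dots,S_r$ be such a family, with $w(S_1)$ smallest. A ballot
that is solid for some $S_j$ with $j>1$ opposes $S_1$, and no ballot is solid
for two of the sets. Hence $(r-1)w(S_1)\le u(S_1)<k\,w(S_1)$, so $r\le k$.

(iii). We use Lemma~\ref{Lsolid}. If $A\in S$, then the change destroys no
solid ballot and adds no name outside $S$. Hence $w'(S)\ge w(S)$ and
$u'(S)\le u(S)$. If $A\notin S$, then the change creates no solid ballot and
removes no name. Hence $w'(S)\le w(S)$ and $u'(S)\ge u(S)$.
\end{proof}

\begin{remark}
A ballot that lists only a proper subset of $S$ counts on neither side of
\eqref{strong}. This is needed for (C3). With the simpler condition
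$w(S)>V/2$, a new ballot for $A$ alone could dissolve a pool containing $A$.
\end{remark}

\subsection{An example}

\begin{example}
We take the election in \cite[Example 16.7]{Janson}, with 3 seats.
\begin{center}
\begin{tabular}{rl}
9 each & ABC, ACB, BAC, BCA, CAB, CBA\\
46 & XYZ
\end{tabular}
\end{center}
The times $\tau_i$ are $\frac1{46},\frac2{46},\frac3{46}$ for X, Y, Z, and
$\frac1{18}$ for each of A, B, C. Thus \Phr's method gives the majority only
one seat. In $\Phi_1$, the only pool is $\{\mathrm A,\mathrm B,\mathrm C\}$,
and its members get the times $\frac1{54},\frac2{54},\frac3{54}$. The list is
AXBYCZ, and AXB are elected.
\end{example}

\section{House monotonicity and party lists}\label{Shouse}

In the \emph{party list case}, there are disjoint ordered lists, each with at
least $s$ names, and every ballot is one of them.

\begin{theorem}\label{Thouse}
If the choice of pools does not depend on $s$, then the pooled method is house
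monotone. In the party list case, it distributes the seats as D'Hondt's
method, for any choice of pools.
\end{theorem}

\begin{proof}
The first claim holds because the final list does not depend on $s$.

In the party list case, the $j$-th candidate of a party with $v$ votes has
$\tau_i=j/v$. A set with $w(S)>0$ is an initial segment of a party list, and
$w(S)$ is the vote of that party. Hence \eqref{treat} changes no time, and the
seats go to the largest quotients $v/j$.
\end{proof}

\section{Monotonicity}\label{Smono}

A change in favour of $A$ may reorder the members of some pool, and another
candidate may thereby pass $A$. Nevertheless, for laminar pools we can control
the \emph{number} of candidates before $A$.

\begin{theorem}\label{Tmono}
Consider a change in favour of $A$, and let $\cG$ and $\cG'$ be the families
of pools before and after it. Suppose that
\begin{enumerate}
\item[(a)] each of $\cG$ and $\cG'$ is laminar;
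\item[(b)] no set in $\cG\setminus\cG'$ contains $A$, and every set in
$\cG'\setminus\cG$ does.
\end{enumerate}
Then $A$ does not move down in the list of the pooled method.
\end{theorem}

\begin{proof}
We first express the place of $A$ by a recursion. Fix a laminar family of
pools, and allow any weights $g(S)\ge0$ in place of $w(S)$ in \eqref{treat}.
We may assume $n\ge2$, and we add $\cC$ as a pool of weight $0$ if it is not
one already. The pools and the singletons then form a tree under inclusion,
and the children of a pool partition it. When a pool is treated, all pools
below it have been treated, and no other pool that meets it has.

For a node $B$ and a key $\kappa$, let $N_B(\kappa)$ be the number of members
of $B$ whose keys are less than $\kappa$ immediately after $B$ has been
treated. For a singleton, we use the initial key. By \eqref{treat}, for a pool
$B$,
\begin{equation}\label{N}
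N_B(\kappa)=\max\Bigl\{\sum_{D}N_D(\kappa),\
\bigl|\{1\le j\le|B|:(j/g(B),B)<\kappa\}\bigr|\Bigr\},
\end{equation}
where $D$ ranges over the children of $B$.

Let $\{A\}=S_0\subset S_1\subset\dots\subset S_p=\cC$ be the nodes containing
$A$. Let $\lambda_h$ be the key of $A$, and $r_h$ its place within $S_h$,
immediately after $S_h$ has been treated. Thus $\lambda_0$ is the initial key,
$r_0=1$, and $r_p$ is the final place. Since treating a pool preserves its
internal order,
\begin{align}
r_h&=r_{h-1}+\sum_B N_B(\lambda_{h-1}),\label{r}\\
\lambda_h&=\min\bigl\{\lambda_{h-1},\ (r_h/g(S_h),S_h)\bigr\},\label{lambda}
\end{align}
where $B$ ranges over the children of $S_h$ other than $S_{h-1}$.

Next, take a second set of initial keys and weights on the same tree, marked
by hats. Suppose that
\begin{enumerate}
\item[(1)] $\hat\lambda_0\le\lambda_0$;
\item[(2)] $\hat N_{\{i\}}(\kappa)\le N_{\{i\}}(\kappa)$ for all $i\ne A$ and
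$\kappa\le\hat\lambda_0$;
\item[(3)] $\hat g(S)\ge g(S)$ if $A\in S$, and $\hat g(S)\le g(S)$ if
$A\notin S$.
\end{enumerate}
We claim that $\hat r_p\le r_p$. By (2), (3), \eqref{N} and induction from the
leaves, $\hat N_B(\kappa)\le N_B(\kappa)$ whenever $A\notin B$ and
$\kappa\le\hat\lambda_0$. Now assume that $\hat r_{h-1}\le r_{h-1}$ and
$\hat\lambda_{h-1}\le\lambda_{h-1}$, which holds for $h=1$ by (1). Since
$\hat\lambda_{h-1}\le\hat\lambda_0$, each $B$ in \eqref{r} satisfies
\[
\hat N_B(\hat\lambda_{h-1})\le N_B(\hat\lambda_{h-1})\le N_B(\lambda_{h-1}).
\]
Hence $\hat r_h\le r_h$. Then \eqref{lambda} and (3) give
$\hat\lambda_h\le\lambda_h$, and the claim follows by induction.

The union $\cG\cup\cG'$ need not be laminar, so we apply the claim twice.
Consider an intermediate count with the old initial keys, the pools
$\cG\cap\cG'$, and the old weights $w(S)$.

On the tree of $\cG$, we pass from the old count to the intermediate one by
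lowering the weights in $\cG\setminus\cG'$ to $0$. Then (1) and (2) are
trivial, and (3) holds by (b).

On the tree of $\cG'$, the intermediate count gives weight $0$ to the sets in
$\cG'\setminus\cG$. When we pass from it to the new count, (3) holds by (b)
and Lemma~\ref{Lsolid}, and (1) holds by Lemma~\ref{Lcomp}. For (2), suppose
that $(\tau_i',\{i\})<\kappa\le(\tau_A',\{A\})$. Then $\tau_i'\le\tau_A'$, so
$\tau_i\le\tau_i'$ by Lemma~\ref{Lcomp}, and thus $(\tau_i,\{i\})<\kappa$.

Consequently, $A$ moves down in neither step.
\end{proof}

\begin{corollary}\label{Cmono}
The method $\Phi_1$ is monotone.
\end{corollary}

\begin{proof}
Lemma~\ref{Lstrong}(ii) gives (a), and Lemma~\ref{Lstrong}(iii) gives (b).
\end{proof}

\section{Proportionality}\label{Sprop}

In \Phr's method, at most $Vt$ candidates are full at time $t$. Pooling
preserves this bound. Laminarity is not needed here.

\begin{lemma}\label{Lcount}
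For any family of pools and any $t<\infty$, at most $Vt$ candidates have a
final key with time at most $t$.
\end{lemma}

\begin{proof}
Let $X$ be the set of candidates whose current key has time at most $t$. It
starts as $X_0:=\{i:\tau_i\le t\}$ and grows to a final set $X_1$. Call a pool
\emph{active} if its treatment enlarges $X$. Immediately after an active pool
$S$ has been treated, \eqref{treat} shows that
\begin{equation}\label{active}
|X\cap S|=\min\{|S|,\lfloor t\,w(S)\rfloor\}\le t\,w(S).
\end{equation}

Let $S_1,\dots,S_r$ be the active pools that are maximal under inclusion
(possibly $r=0$). Let $U$ be their union, and let $W:=\sum_j w(S_j)$. A
candidate in $X_1\cap U$ either belongs to $X_0$, or was added by an active
pool that is contained in some $S_j$ and thus treated no later than $S_j$. In
both cases the candidate is counted in \eqref{active} for some $S_j$. Hence
$|X_1\cap U|\le Wt$.

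The sets $S_j$ are pairwise incomparable, so $W$ distinct ballots are solid
for one of them. Each $S_j$ has a member outside $X_0$, because it is active.
These $W$ ballots therefore deliver power only to $U$ up to time $t$. Every
candidate in $X_1\setminus U$ lies in $X_0$, and has thus received power $1$
from the other ballots. Hence $|X_1\setminus U|\le(V-W)t$, and the result
follows by addition.
\end{proof}

\begin{theorem}\label{Tprop}
Consider the pooled method with any family of pools. Let $1\le\ell\le|S|$ and
$w(S)>\ell V/(s+1)$. If $|S|=\ell$, or if $S$ is a pool, then at least $\ell$
members of $S$ are elected.
\end{theorem}

\begin{proof}
Let $t:=\ell/w(S)$. Then $Vt<s+1$, so by Lemma~\ref{Lcount}, every candidate
with final time at most $t$ is elected. If $|S|=\ell$, then all members of $S$
are full at time $t$ by \eqref{either}. If $S$ is a pool, then its first
$\ell$ members get times at most $t$ by \eqref{treat}. In both cases the
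result follows, since keys never increase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Take $\Phi_1$. Theorem~\ref{Thouse} and Corollary~\ref{Cmono} give the first
three properties. By Lemma~\ref{Lstrong}(i), a set with $w(S)>V/2$ is a pool
or a singleton. Hence Theorem~\ref{Tprop} gives both (i) and (ii). Finally, if
$\ell\ge(s+1)/2$, then a coalition with more than $\ell V/(s+1)$ votes is a
majority.
\end{proof}

Taking $\ell=\lceil s/2\rceil$, we see that the assumption of a common list in
the ordered case of \cite[Corollary 16.2]{Janson} is not needed for $\Phi_1$.

\begin{corollary}
If more than half of the ballots are solid for a set of at least $s/2$
candidates, then $\Phi_1$ gives this set at least half of the seats.
\end{corollary}

\begin{remark}
In the notation of \cite{Thresholds}, $\Phi_1$ has the threshold
\[
\pi_{\mathsf{PSC}}(\ell,s)\le\max\Bigl\{\frac12,\frac{\ell}{s+1}\Bigr\},
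\]
while Example~\ref{Ezero} shows that \Phr's method has threshold $1$. For
$\ell\ge(s+1)/2$, no method with property (i) of Theorem~\ref{Tmain} can do
better than $\Phi_1$. Indeed, if a coalition has fewer than $\ell V/(s+1)$
votes, then the other voters can secure $s+1-\ell$ seats by a common list.
\end{remark}

\section{Some variants for minorities}\label{Svar}

\subsection{Registered parties}

Suppose that a laminar family $\cH$ of sets of candidates is announced before
the election; its members might be factions, parties and alliances. The voters
may still write any names in any order.

\begin{theorem}\label{Treg}
For each laminar family $\cH$, there is a deterministic, monotone and house
monotone method that satisfies \textup{(DPC)} when $m=\ell$, for every set in
$\cH$, and for every set with $w(S)>V/2$ that overlaps no set in $\cH$.
\end{theorem}

\begin{proof}
Take as pools the sets in $\cH$, and the $1$-strong sets that overlap none of
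them, omitting singletons. By Lemma~\ref{Lstrong}, conditions (a) and (b) of
Theorem~\ref{Tmono} hold. Now apply Theorems \ref{Thouse}, \ref{Tmono} and
\ref{Tprop}.
\end{proof}

\subsection{Pools for all coalitions with a quota}

\begin{theorem}\label{Tk}
The method $\Phi_k$ is house monotone. It satisfies \textup{(DPC)} when
$m=\ell$ and for every coalition with more than $V/(k+1)$ votes, and thus
without restriction when $s\le k$. A change in favour of $A$ does not move $A$
down the list, provided no two $k$-strong sets overlap before the change and
no two overlap after it.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{Lstrong}(i),(iii) with Theorems \ref{Thouse}, \ref{Tmono}
and \ref{Tprop}.
\end{proof}

The proviso cannot be omitted.

\begin{example}[$\Phi_2$ is not monotone]\label{Eoverlap}
There are 2 seats, and the ballots are
\begin{center}
6 AB,\quad 14 BA,\quad 6 AC,\quad 14 CA,\quad 3 A,\quad 16 Z.
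\end{center}
The pools are $\{\mathrm A,\mathrm B\}$ and $\{\mathrm A,\mathrm C\}$, each
with 20 votes. We have $\tau_{\mathrm Z}=\frac1{16}$,
$\tau_{\mathrm A}=\frac1{15}$ and
$\tau_{\mathrm B}=\tau_{\mathrm C}=\frac7{100}$. Both pools give the time
$\frac1{20}$ to A, and AZ are elected.

Now change two of the ballots A to ZA. The pools remain the same, and
$\tau_{\mathrm Z}=\frac1{18}$. However, B and C are now full at time
$\frac1{14}$, when A has only $\frac{121}{126}$. Thus B and C both get the
time $\frac1{20}$, and Z loses the seat.
\end{example}

\subsection{Candidates on an axis}\label{SSaxis}

Let the candidates be numbered $1,\dots,n$ before the election, for example
from left to right. Intervals in this order may overlap, so we use another
construction. We round \Phr's voting powers by systematic sampling
\cite{Madow} with a fixed starting point. A randomized rounding of these
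powers is used in \cite{Peters}, and systematic rounding is used for
structured elections in \cite{ABS}. The point here is that no randomness is
needed for monotonicity.

\begin{method}{The axis method}
Let $s<n$. Complete each ballot by appending the missing names in increasing
order. For $z\in(s,s+1)$, let $y_i:=x_i(z/V)$, and let $Y_i:=y_1+\dots+y_i$
with $Y_0:=0$. Select $i$ if $(Y_{i-1},Y_i]$ contains an integer. Elect the
set that is selected for all $z$ sufficiently close to $s+1$.
\end{method}

No power is wasted, since the ballots are complete and $z<n$. Hence $Y_n=z$.
As $y_i\le1$, exactly $s$ candidates are selected, among them every $i$ with
$y_i=1$. Each $\lfloor Y_i\rfloor$ is a bounded and non-decreasing function of
$z$, so the selected set is constant for $z$ close to $s+1$.

\begin{theorem}\label{Taxis}
The axis method is monotone, and it satisfies \textup{(DPC)} when $m=\ell$.
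Moreover, if $S$ is a union of $r$ disjoint intervals, $\ell\le|S|$ and
$w(S)>\ell V/(s+1)$, then at least $\ell-r+1$ members of $S$ are elected. In
particular, \textup{(DPC)} holds in full in every election that is
single-peaked on the axis, i.e., where each initial segment of each ballot is
an interval.
\end{theorem}

\begin{proof}
For the completed ballots, a change in favour of $A$ does nothing, or moves
$A$ upwards, or adds a ballot with first name $A$. Fix $z$. If $y_A'=1$, then
$A$ is selected after the change. Otherwise $z/V'<\tau_A'$, and
Lemma~\ref{Lcomp} gives
\[
y_i'=x_i'(z/V')\le x_i(z/V')\le x_i(z/V)=y_i,\qquad i\ne A.
\]
Hence $Y_{A-1}'\le Y_{A-1}$ and $Y_A'=z-\sum_{i>A}y_i'\ge Y_A$. The new
interval of $A$ thus contains the old one, which proves monotonicity.

Completion does not decrease $w(S)$, and $w(S)z/V\ge\ell$ for $z$ close to
$s+1$. By \eqref{either}, $\sum_{i\in S}y_i\ge\ell$. If $|S|=\ell$, then
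$y_i=1$ for all $i\in S$, and all of them are selected. In general, an
interval $I$ of candidates has more than $\sum_{i\in I}y_i-1$ selected
members. Summing over the $r$ intervals, we find more than $\ell-r$ in $S$.
\end{proof}

\subsection{One seat for small coalitions}

Finally, we show that the two kinds of monotonicity allow a guarantee for
arbitrarily small coalitions, with no restriction on their sets of candidates.
The method is artificial, and is meant only as an existence result.

\begin{theorem}\label{Tsmall}
Let $k\ge1$ and $b:=k(k+2)$. There is a deterministic, monotone and house
monotone method with the following properties.
\begin{enumerate}
\item[(i)] If $w(S)>V/(k+1)$, then $S$ has a member in the first $b$ places.
\item[(ii)] Let $\ell\le|S|$ and $w(S)>\ell V/(s+1)$, and suppose that
$|S|=\ell$ or $w(S)>V/2$. Then $S$ has at least $\ell-k$ members in the first
$s+b$ places.
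\end{enumerate}
\end{theorem}

\begin{proof}
If $n\le b$, use $\Phi_1$. Otherwise, fix a partition $\cC=F\cup D$ with
$|F|=b$, and a linear order on $D$. The \emph{$F$-election} is obtained by
deleting all names outside $F$ and discarding empty ballots, and the
\emph{$D$-election} is defined in the same way. A change in favour of $A$
leaves the election without $A$ unaltered. In the other one it is a change in
favour of $A$, or no change.

In the $D$-election, call $i$ a \emph{delegate} if it is the largest element
of a $k$-strong set that is minimal under inclusion. Let $\nu(i)-1$ be the
maximal number of pairwise incomparable $k$-strong sets contained in
$\{j\in D:j<i\}$. A minimal $k$-strong set with largest element $i$ is
incomparable with all these sets. For a delegate $i$, there are thus $\nu(i)$
pairwise incomparable $k$-strong sets in $\{j\in D:j\le i\}$. It follows that
$\nu$ is strictly increasing on the delegates, and that its values there are
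at most $k$, by Lemma~\ref{Lstrong}(ii).

We form the list as follows. A delegate $i$ gets place $b-k+\nu(i)$. Any other
$i\in D$ gets place $b+\rho(i)$, where $\rho(i)$ is its place under $\Phi_1$
in the $D$-election. The members of $F$ fill the $b$ remaining places, in the
order given by $\Phi_1$ in the $F$-election. These places include
$1,\dots,b-k$. The list does not depend on $s$.

Consider a change in favour of $A$. If $A\in F$, then the places available to
$F$ are unaltered, and $A$ does not move down by Corollary~\ref{Cmono}. If
$A\in D$ was not a delegate, then it either becomes one, or gets the place
$b+\rho'(A)\le b+\rho(A)$. Suppose finally that $A$ was a delegate, by a
minimal set $T$. By Lemma~\ref{Lstrong}(iii), $T$ remains $k$-strong, and
every subset of $T$ that is now $k$-strong contains $A$. A minimal such subset
shows that $A$ is still a delegate. The same lemma gives
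$\nu'(A)\le\nu(A)$. Hence the method is monotone.

A ballot that is solid for $S$ gives solid ballots for $S\cap F$ and $S\cap D$
in the two smaller elections, when these sets are non-empty. Each of these
elections has at most $V$ ballots.

(i). If $S$ meets $D$, then $S\cap D$ is $k$-strong in the $D$-election, and
so it contains a delegate. If $S\subseteq F$ and $|S|>k$, then $S$ contains
one of the first $b-k$ members of $F$. If $S\subseteq F$ and $|S|\le k$, then
$w(S)>V/(k+1)>|S|V/(b-k+1)$. In this case $S$ lies within the first $b-k$
members of $F$, by Theorem~\ref{Tmain}(i).

(ii). By Theorem~\ref{Tmain} for the $D$-election, at least
$\min\{\ell,|S\cap D|\}$ members of $S\cap D$ are in the first $s+b$ places.
So are all but at most $k$ members of $S\cap F$. Since $|S|\ge\ell$, these are
together at least $\ell-k$ candidates.
\end{proof}

\section{Some conclusions}

Under \Phr's method, a majority has to coordinate its ballots to be sure of
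its share of the seats. Theorem~\ref{Tmain} removes this need while keeping
monotonicity, house monotonicity and the guarantee for $m=\ell$.
Theorem~\ref{Treg} does the same for registered parties of any size.

One property of \Phr's method is lost: a later name on a ballot may now matter
although an earlier one is not elected, cf.\ \cite[Section 8]{Janson}. For
instance, with one seat and the ballots 3~AB, 2~B and 4~X, the method $\Phi_1$
elects X. If the two ballots B are extended to BA, it elects A.

The compatibility of monotonicity with the full criterion (DPC) remains open
for deterministic methods. For the pooled methods $\Phi_k$, Theorem~\ref{Tk}
and Example~\ref{Eoverlap} locate the obstacle in coalitions whose sets of
candidates overlap.

\begin{thebibliography}{99}

\bibitem{ABS}
D. Avramidis, M. de Berg and U. Schmidt-Kraepelin,
Best-of-both worlds proportionality in structured committee elections.
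Preprint, 2026. arXiv:2610.28151.

\bibitem{ALPPR}
H. Aziz, P. Lederer, D. Peters, J. Peters and A. Ritossa,
Committee monotonicity and proportional representation for ranked preferences.
arXiv:2406.19689.

\bibitem{AL20}
H. Aziz and B. E. Lee,
The expanding approvals rule: improving proportional representation and
monotonicity.
\emph{Social Choice and Welfare} \textbf{54} (2020), 1--45.

\bibitem{AL22}
H. Aziz and B. E. Lee,
A characterization of proportionally representative committees.
\emph{Games and Economic Behavior} \textbf{133} (2022), 248--255.

\bibitem{Dummett}
M. Dummett, \emph{Voting Procedures}. Oxford University Press, 1984.

\bibitem{Hyman}
R. Hyman,
A house monotone, coherent, and Droop proportional ranked candidate voting
method. Preprint, 2025. arXiv:2506.12318.

\bibitem{Janson}
S. Janson, \Phr's and Thiele's election methods.
Preprint, 2016, revised 2018. arXiv:1611.08826.

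\bibitem{Thresholds}
S. Janson,
Thresholds quantifying proportionality criteria for election methods.
Preprint, 2018. arXiv:1810.06377.

\bibitem{Madow}
W. G. Madow, On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics} \textbf{20} (1949), 333--354.

\bibitem{MK}
E. Micha and F. E. Kizilkaya,
Proportional representation for almost-solid coalitions and the proportional
veto core for rankings. Preprint, 2026. arXiv:2611.25677.

\bibitem{Peters}
J. Peters,
Candidate monotonicity and proportionality for lotteries and non-resolute
rules. Preprint, 2024. arXiv:2410.10095.

\bibitem{Woodall94}
D. R. Woodall, Properties of preferential election rules.
\emph{Voting Matters} \textbf{3} (1994), 8--15.

\bibitem{Woodall97}
D. R. Woodall, Monotonicity of single-seat preferential election rules.
\emph{Discrete Applied Mathematics} \textbf{77} (1997), 81--98.

\end{thebibliography}

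\end{document}
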